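\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\tea}{\mathbb{T}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{A Short Proof That Precompact Trajectories of K-Topical Systems Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns K-topical systems, that is, dynamical systems that are type-K monotone and commute with translations along the vector of ones. We give a short, self-contained proof of the convergence theorem of Deplano, Franceschelli and Giua: if an equilibrium exists, then every trajectory whose limit points lie in the state space converges to a stable equilibrium. The proof takes the largest step made on the limit set and looks at the step before it. It treats continuous and discrete time together and needs no smoothness. It uses neither the periodicity theorem for sup-norm nonexpansive maps nor the isometry theorem for their limit sets.

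The condition on limit points is necessary, and it is automatic when the state space is $\rea^n$ or is closed. The original statement omits it, and we show that it can fail on an open convex domain. It is also automatic in the consensus problem for smooth K-topical systems on such domains, provided that the origin is an equilibrium and the graph of the Jacobian there has a globally reachable node.
\end{abstract}

\section{Introduction}

A linear system defined by a row-stochastic matrix preserves the componentwise order and commutes with the addition of constants. Nonlinear systems with these two properties are called \emph{topical}, after Gunawardena and Keane~\cite{GK95}. Their flow $\varphi^t$ on a state space $\Xc\subseteq\rea^n$ satisfies
\begin{align}
x\leq y&\ \Rightarrow\ \varphi^t(x)\leq\varphi^t(y),\label{eq:mono}\\
\varphi^t(x+\alpha\bone)&=\varphi^t(x)+\alpha\bone,\qquad \alpha\in\rea,
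\end{align}
for all $t\geq0$. A topical system may oscillate forever, as the map $(x_1,x_2)\mapsto(x_2,x_1)$ shows. It is called \emph{K-topical} if, in eq.~\eqref{eq:mono}, a strict inequality in any component remains strict in that component.

The main theorem of Deplano, Franceschelli and Giua~\cite[Theorem~1]{DFG} states that, for a smooth K-topical system on an open convex domain with at least one equilibrium, every trajectory converges to a stable equilibrium. The purpose of this note is to prove that theorem directly from the definitions, with one necessary correction concerning the domain.

\subsection{Main contributions}

The proof rests on one observation. On a limit set, a largest step must be preceded by an equally large step of the same component in the same direction. On a compact set this is possible only if all steps are zero (see Lemma~\ref{lem:step}). It yields the following result.
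\begin{itemize}
\item In a K-topical system with an equilibrium, a trajectory converges to a stable equilibrium if and only if its limit points lie in $\Xc$. If $\Xc=\rea^n$, or if $\Xc$ is closed, all trajectories converge (see Theorem~\ref{th:convergence}).
\end{itemize}
Smoothness and convexity are not used, and translation invariance may be relaxed to an inequality.

The condition on limit points is absent from~\cite[Theorem~1]{DFG}. Since it is necessary, we obtain the conclusion of that theorem in every case in which it is true. Two further results clarify its role.
\begin{itemize}
\item The condition can fail under the hypotheses of~\cite[Theorem~1]{DFG}, so that statement, read literally, is false for some open convex domains (see Example~\ref{ex:boundary}).
\item For a smooth K-topical system on an open convex domain, the condition holds and consensus is reached if the origin is an equilibrium and the graph of the Jacobian there has a globally reachable node (see Theorem~\ref{th:consensus}).
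\end{itemize}

\subsection{Literature review}

Angeli and Sontag proved convergence of bounded solutions for strongly monotone topical flows~\cite{AS08}. The type-K property is due to Jiang, who proved convergence for type-K subhomogeneous maps of the nonnegative orthant with bounded orbits~\cite{Jiang96}. It was then used for time-periodic topical systems by Hu and Jiang~\cite{HJ10}, and for multi-agent systems in~\cite{DFG20}, where Jiang's theorem is invoked.

The proof in~\cite{DFG} first reduces continuous time to discrete time. It then invokes the theorem that bounded orbits of sup-norm nonexpansive maps approach periodic orbits~\cite[Chapter~4]{LN12}, and finally argues that these orbits have period one. The journal version~\cite{DFGj} extends the statement to plus-subhomogeneous systems, which we also cover.

The closest work, and the simplest earlier proof known to us, is that of Lins~\cite[Theorem~3.2]{Lins}, who treats maps on cones in Banach spaces.\footnote{Our comparison of proofs is with \cite{DFG} and \cite{Lins}. The works \cite{AS08,Jiang96,HJ10,DFGj} are described from their abstracts or from the accounts in \cite{DFG,DFG20,Lins}.} Even when specialized to $\rea^n$, his argument has three stages:
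\begin{enumerate}[label=$(\roman*)$]
\item the map is an invertible isometry of the limit set, by a cited theorem going back to Freudenthal and Hurewicz;
\item for two points realizing the diameter of that set, an induction shows that one coordinate is constant along their backward orbits;
\item by a recurrence argument, the backward orbit of one point comes arbitrarily close to the other point.
\end{enumerate}
We share with Lins the idea of pulling back an extremal pair by means of the type-K property. The difference is that we maximize the length of a step instead of the distance between arbitrary points, and we break ties by position. A single pull-back then gives a contradiction. This removes stage $(i)$, stage $(iii)$ and the induction in stage $(ii)$. The saving persists in Lins's general setting (see Section~\ref{sec:mult}).

The broader idea that persistent increments in one direction contradict boundedness is classical. It underlies Ishikawa's theorem on averaged nonexpansive iterations~\cite{Ishikawa}. It also appears in the convergence theorem for analytic vector fields that are nonexpansive in a polyhedral norm~\cite{JCB,DS24}. We assume neither averaging nor analyticity.

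\subsection{Structure of the paper}

Section~\ref{sec:background} contains the definitions and a comparison lemma, and Section~\ref{sec:main} completes the proof of the convergence theorem. The remaining sections are not needed for that proof. Section~\ref{sec:domain} discusses the domain, Section~\ref{sec:mas} treats consensus, Section~\ref{sec:mult} transfers the argument to cones, and Section~\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}\label{sec:background}

Inequalities between vectors are componentwise, $\bone$ is the vector of ones, and $\norm{\cdot}$ is the sup-norm. A \emph{signed coordinate} is one of the $2n$ functions $\ell(x)=\pm x_i$. Thus
\begin{equation}\label{eq:norm}
\norm{x-y}=\max_{\ell}\,\bigl(\ell(x)-\ell(y)\bigr).
\end{equation}

\subsection{Dynamical systems}

Let $\tea=\rea_{\geq0}$ or $\tea=\nat=\{0,1,\ldots\}$. A \emph{dynamical system} on $\Xc\subseteq\rea^n$ is a family of maps $\varphi^t:\Xc\to\Xc$, $t\in\tea$, such that $\varphi^0$ is the identity and $\varphi^{t+s}=\varphi^t\circ\varphi^s$. This includes the iterations $x(k+1)=f(x(k))$ and the flows of $\dot x=f(x)$ with $f$ of class $C^1$.\footnote{As in the definition of the flow in \cite{DFG}, solutions are taken to exist for all $t\geq0$. For a smooth topical system on $\rea^n$ with an equilibrium $x_e$ this is automatic, since each solution is trapped between two equilibria $x_e\pm c\bone$.}

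The set of \emph{equilibrium points} is
$$
\Fc=\{x\in\Xc:\varphi^t(x)=x\ \text{for all }t\in\tea\}.
$$
A point $x_e\in\Fc$ is \emph{stable} if, for each $\varepsilon>0$, all trajectories starting close enough to $x_e$ remain within $\varepsilon$ of it.

The \emph{limit set} $\Omega(\xi)$ consists of all limits in $\rea^n$ of sequences $\varphi^{t_k}(\xi)$ with $t_k\to\infty$. It is closed, and it is nonempty and compact if the trajectory from $\xi$ is bounded. We call the trajectory \emph{precompact} (in $\Xc$) if it is bounded and $\Omega(\xi)\subseteq\Xc$.

\subsection{K-topical systems}

\begin{defn}[Type-K monotonicity]
A map $g:\Xc\to\Xc$ is \emph{type-K monotone} if, whenever $x\leq y$ in $\Xc$, one has $g(x)\leq g(y)$, with $g_i(x)<g_i(y)$ for every $i$ such that $x_i<y_i$.
\end{defn}

\begin{defn}[K-topicality]
A type-K monotone map $g$ is \emph{K-topical} if, for all $x\in\Xc$ and $\alpha\in\rea$,
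$$
x+\alpha\bone\in\Xc,\qquad g(x+\alpha\bone)=g(x)+\alpha\bone.
$$
It is \emph{K-subtopical} if, for all $x\in\Xc$ and $\alpha\geq0$,
$$
x+\alpha\bone\in\Xc,\qquad g(x+\alpha\bone)\leq g(x)+\alpha\bone.
$$
A system has one of these properties if every $\varphi^t$ has it.
\end{defn}

Every K-topical map is K-subtopical. The next lemma is the nonexpansiveness estimate of Crandall and Tartar~\cite{CT80}, together with its equality case.

\begin{lem}[Comparison]\label{lem:comparison}
Let $g$ be K-subtopical, let $\ell$ be a signed coordinate, and let $x,y\in\Xc$ satisfy $\norm{x-y}\leq c$. Then
$$
\ell(g(x))-\ell(g(y))\leq c,
$$
with equality only if $\ell(x)-\ell(y)=c$. In particular, $\norm{g(x)-g(y)}\leq\norm{x-y}$, so $g$ is continuous.
\end{lem}

\begin{proof}
Exchanging $x$ and $y$ if necessary, we may assume that $\ell$ is the $i$-th coordinate with positive sign. Since $x\leq y+c\bone$,
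$$
g_i(x)\leq g_i(y+c\bone)\leq g_i(y)+c,
$$
and the first inequality is strict unless $x_i=y_i+c$. The last claim follows from eq.~\eqref{eq:norm} with $c=\norm{x-y}$.
\end{proof}

\section{K-topical dynamical systems}\label{sec:main}

We state the theorem first and prove it after one lemma.

\begin{thm}[Convergence]\label{th:convergence}
Consider a K-topical, or more generally K-subtopical, system on $\Xc\subseteq\rea^n$, in continuous or discrete time.
\begin{enumerate}[label=$(\alph*)$]
\item Every equilibrium point is stable. If $\Fc\neq\emptyset$, every trajectory is bounded.
\item A trajectory converges to a point of $\Fc$ if and only if it is precompact.
\end{enumerate}
Hence, if $\Fc\neq\emptyset$, there is a stable equilibrium $x_\xi\in\Fc$ with
$$
\lim_{t\to\infty}\varphi^t(\xi)=x_\xi
$$
exactly when $\Omega(\xi)\subseteq\Xc$. This holds for every $\xi\in\Xc$ if $\Xc=\rea^n$ or, more generally, if $\Xc$ is closed.
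\end{thm}

\begin{lem}[Largest step]\label{lem:step}
Let $g$ be K-subtopical, and let $\Omega\subseteq\Xc$ be a nonempty compact set with $\Omega\subseteq g(\Omega)$. Then $g$ fixes every point of $\Omega$.
\end{lem}

\begin{proof}
Let $c=\max_{y\in\Omega}\norm{g(y)-y}$. By eq.~\eqref{eq:norm}, there is a signed coordinate $\ell$ for which the compact set
$$
\Mc=\{y\in\Omega:\ \ell(g(y))-\ell(y)=c\}
$$
is nonempty. Take $y\in\Mc$ with $\ell(y)$ least, and write $y=g(w)$ with $w\in\Omega$. Then
$$
\norm{y-w}=\norm{g(w)-w}\leq c,\qquad \ell(g(y))-\ell(g(w))=c.
$$
The equality case of Lemma~\ref{lem:comparison} gives $\ell(y)-\ell(w)=c$, which says that $w\in\Mc$. By the choice of $y$, we have $\ell(y)\leq\ell(w)$. Hence $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convergence}]
By Lemma~\ref{lem:comparison}, the distance from a trajectory to any given equilibrium is nonincreasing in time. This proves $(a)$.

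In $(b)$, a trajectory converging to a point of $\Fc\subseteq\Xc$ is clearly precompact. Conversely, let $x(t)=\varphi^t(\xi)$ be precompact, put $\Omega=\Omega(\xi)$, and fix $h\in\tea$. Given $y\in\Omega$, choose $t_k\to\infty$ with $x(t_k)\to y$. A subsequence of $x(t_k-h)$ converges to some $w\in\Omega$, and $\varphi^h(w)=y$ by continuity. Thus $\Omega\subseteq\varphi^h(\Omega)$, and by Lemma~\ref{lem:step} the map $\varphi^h$ fixes every point of $\Omega$. Since $h$ is arbitrary, $\Omega\subseteq\Fc$.

Take $x_\xi\in\Omega$. The distance $\norm{x(t)-x_\xi}$ is nonincreasing and tends to zero along a sequence of times, so it tends to zero.
\end{proof}

\section{How to verify precompactness}\label{sec:domain}

If $\Xc$ is closed and $\Fc\neq\emptyset$, there is nothing to verify. On other domains the following test is available.

\begin{rem}\label{rem:ball}
In a K-subtopical system, suppose that the trajectory from $\xi$ converges to $x_e\in\Fc$ and that $\Xc$ contains the closed ball of radius $\rho$ about $x_e$. Then the trajectory from any $\xi'\in\Xc$ with $\norm{\xi'-\xi}\leq\rho$ is precompact. Indeed, by Lemma~\ref{lem:comparison} it is bounded and its limit set lies in that ball.
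\end{rem}

Openness and convexity of $\Xc$, which are the assumptions on the domain in~\cite{DFG}, are not enough.

\begin{exmp}\label{ex:boundary}
Let $\psi(s)=0$ for $s\leq0$ and $\psi(s)=s^2/(1+s)$ for $s>0$. Then $\psi$ is $C^1$, $\psi\geq0$ and $0\leq\psi'<1$. Hence
$$
m(x)=x_1+\psi(x_2-x_1)
$$
is nondecreasing in each variable, and it satisfies $m(x)\geq x_1$ and $m(x+\alpha\bone)=m(x)+\alpha$. On the open half-space $\Xc=\{x\in\rea^3:x_3>x_1\}$ consider the system
$$
\dot x_1=0,\qquad \dot x_2=0,\qquad \dot x_3=m(x)-x_3 .
$$
For $t\geq0$ its flow
$$
\varphi^t(x)=\bigl(x_1,\ x_2,\ e^{-t}x_3+(1-e^{-t})m(x)\bigr)
$$
maps $\Xc$ into itself and is K-topical. The point $(0,1,\tfrac12)\in\Xc$ is an equilibrium. However,
$$
\varphi^t(0,0,1)=(0,0,e^{-t})\to\bzero\notin\Xc,
$$
so this trajectory converges to no point of $\Fc$. The $C^1$ map $\varphi^1$ gives the same counterexample in discrete time.
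\end{exmp}

If a system with an equilibrium extends to a K-topical system on the closure of $\Xc$, as this one does, then Theorem~\ref{th:convergence} applies to the extension. Every trajectory then converges to an equilibrium of the extension, possibly on the boundary.

\section{K-topical multi-agent systems}\label{sec:mas}

The behavior in Example~\ref{ex:boundary} does not occur in the consensus problem. Regard $x_i$ as the state of agent $i$ in a system $\dot x=f(x)$ or $x(k+1)=f(x(k))$, and let $J$ be the Jacobian of $f$ at $\bzero$. Let $\Gc$ be the graph with an edge $(i,j)$ whenever $i\neq j$ and $J_{ij}>0$. This is how we read the interaction graph of~\cite{DFG}, whose consensus proof applies the connectivity hypothesis to the Jacobian. A node is \emph{globally reachable} if a directed path leads to it from every other node.

\begin{thm}[Consensus]\label{th:consensus}
Consider a K-topical system, in continuous or discrete time, on an open convex set $\Xc$ containing $\bzero$. If $f$ is $C^1$, $f(\bzero)=\bzero$, and $\Gc$ has a globally reachable node, then every trajectory converges to a multiple of $\bone$.
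\end{thm}

\begin{proof}
Monotonicity gives the Kamke condition
\begin{equation}\label{eq:kamke}
a\leq b,\quad a_i=b_i\quad\Rightarrow\quad f_i(a)\leq f_i(b).
\end{equation}
In discrete time this is immediate. In continuous time it follows by differentiating $\varphi^t_i(b)-\varphi^t_i(a)\geq0$ at $t=0$. In particular, $J_{ij}\geq0$ for $i\neq j$.

Let $r$ be globally reachable and let $z\in\Fc$. Translating along $\bone$, assume that $\max_j z_j=0$. If $z_i=0$, then eq.~\eqref{eq:kamke} gives
$$
0=f_i(z)\leq f_i(sz)\leq f_i(\bzero)=0,\qquad s\in[0,1].
$$
Differentiating at $s=0$ yields $\sum_{j\neq i}J_{ij}z_j=0$. No term is positive, so $z_j=0$ for every edge $(i,j)$. Following a path to $r$, we find $z_r=\max_j z_j$. The same argument with the inequalities reversed gives $z_r=\min_j z_j$. Hence every equilibrium is a multiple of $\bone$.

Choose $\rho>0$ so that $\Xc$ contains the closed ball of radius $\rho$ about $\bzero$, and therefore about every equilibrium. By Remark~\ref{rem:ball} and Theorem~\ref{th:convergence}, convergence to an equilibrium passes from any initial state to all initial states within distance $\rho$. It holds at $\bzero$, and by convexity every point of $\Xc$ is reached from $\bzero$ in finitely many such steps.
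\end{proof}

\section{The multiplicative framework}\label{sec:mult}

The same argument applies in the setting of Lins~\cite{Lins}. Let $\Kc$ be a closed convex pointed cone with nonempty interior $\Kc^\circ$ in a Banach space, ordered by $\Kc$. Let $g:\Kc^\circ\to\Kc^\circ$ satisfy $g(\lambda x)\leq\lambda g(x)$ for $\lambda\geq1$. Assume that for each pair $x\leq y$ there is $\varepsilon>0$ with $g(y)-g(x)\geq\varepsilon(y-x)$.

Thompson's metric $d(x,y)$ is the least $c\geq0$ such that $x\leq e^cy$ and $y\leq e^cx$. Replace the signed coordinates by the functions $\ell=\pm\log\phi$, where $\phi$ is a nonzero continuous linear functional that is nonnegative on $\Kc$. Then eq.~\eqref{eq:norm} holds for $d$. The maximum is attained because, for $c=d(x,y)$, one of $e^cy-x$ and $e^cx-y$ lies on the boundary of $\Kc$ and so has a supporting functional.

If $d(x,y)\leq c$, the hypotheses applied to $x\leq e^cy$ give
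$$
e^c\phi(g(y))-\phi(g(x))\geq\varepsilon\bigl(e^c\phi(y)-\phi(x)\bigr)\geq0,
$$
which is Lemma~\ref{lem:comparison} for $d$. The proofs in Section~\ref{sec:main} use only that lemma, eq.~\eqref{eq:norm} and compactness. Therefore every orbit with compact closure in $(\Kc^\circ,d)$ converges to a fixed point.

Lins assumes that $g$ has a fixed point $u\in\Kc^\circ$ and that the orbit has norm-compact closure. The orbit then stays above a positive multiple of $u$, so its closure lies in $\Kc^\circ$. Norm convergence in $\Kc^\circ$ implies convergence in $d$, so the two topologies agree on this compact set. This recovers~\cite[Theorem~3.2]{Lins}.

\section{Concluding remarks}\label{sec:conclusions}

The convergence of precompact trajectories of K-topical systems follows from the equality case of nonexpansiveness, applied once to the largest step on the limit set. The proof also isolates the role of the type-K property: it prevents the largest step from passing from one component to another, as it does under the map $(x_1,x_2)\mapsto(x_2,x_1)$. Since the argument relies on compactness, it gives no rate of convergence.

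\end{document}
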